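\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}

\title{One Step of Memory Makes Greedy Estimating Sequences Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether memory in the estimating sequences can by itself produce acceleration. The objective is the sum of a smooth convex function and a known strongly convex function, with condition number $\kappa$. We study a greedy method that alternately takes the best convex combination of a few points and the best convex combination of a few estimating functions. It has no step size, no prescribed momentum coefficient and no gradient step. Without memory, the method needs $\Theta(\kappa)$ iterations in the worst case to gain a constant factor of accuracy. We prove that remembering one more estimating function and one more point gives the optimal complexity $\mathcal{O}(\sqrt{\kappa}\ln(1/\epsilon))$, simultaneously in every norm and with no knowledge of the constants of the problem. Remembering only the estimating function gives $\mathcal{O}(\kappa^{2/3}\ln(1/\epsilon))$, and the exponent $2/3$ cannot be improved even by keeping the whole history of estimating functions. If the search over points is removed, the whole history still leaves the complexity at $\Omega(\kappa)$.
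\end{abstract}

\section{Introduction}

Many estimation and learning tasks take the form
\begin{equation}\label{prob}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x)=h(x)+\psi(x).
\end{equation}
Here $h:\mathbb{R}^n\to\mathbb{R}$ is convex and has an $L$-Lipschitz gradient with respect to a norm $\|\cdot\|$. The function $\psi$ is known, proper, closed and $\mu$-strongly convex in the same norm, and it may be nonsmooth or encode constraints. The Euclidean case $\psi(x)=\frac{\mu}{2}\|x\|^2$ covers all smooth $\mu$-strongly convex objectives. We write $f^*$ for the optimal value and $\kappa=L/\mu$. Since $L$ can always be enlarged, we assume that $\kappa\ge16$.

The Fast Gradient Method (FGM) solves \eqref{prob} in $\mathcal{O}(\sqrt\kappa\ln(1/\epsilon))$ iterations \cite{N83,N13,Nbook}, which is the optimal order \cite{NY}. In the smooth Euclidean case even the optimal constant is known \cite{TD,DT}. The analysis of FGM rests on estimating sequences, which accumulate global lower bounds on $f$ with carefully prescribed weights.

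It is natural to make more use of the past. Dosti, Vorobyov and Charalambous \cite{DVC} feed earlier estimating functions back into the current one as a heavy-ball term, aiming at a constant-factor gain over FGM. They leave open the optimal choice of the weights of this memory and the extension to composite objectives. Weights are chosen greedily in optimal quadratic averaging \cite{DFR}, which is equivalent to geometric descent \cite{BLS}, and in gradient methods with memory \cite{NF}. Memory helps in the experiments of \cite{DFR,NF}, but the proven rates do not depend on it. When such methods accelerate, they owe it to a gradient step or a prescribed coefficient, and they accelerate without memory as well.

If these ingredients are removed, what remains is Kelley's cutting-plane method \cite{Kelley} and its regularized and line-search versions \cite{Teo,FS}. To our knowledge, the best available bound for them on \eqref{prob} is $\mathcal{O}(\kappa\ln(1/\epsilon))$, whatever the number of stored cuts \cite{Teo}. Lower bounds for nonsmooth $h$ appear in \cite{ZSV}. Accelerated bundle methods import Nesterov's coupling coefficients \cite{Lan}. The Fenchel duals of cutting-plane methods are conditional gradient and simplicial decomposition methods \cite{Hoh,Bach,ZGU}. Subspace searches accelerate when the subspace contains the gradient and specially weighted directions \cite{NZ}, while natural choices such as the plane form of conjugate gradients do not \cite{KDG}.

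This leaves a basic question: can memory, used with the greedily optimal weights, be the cause of acceleration? We show that it can. Our contributions are the following, and they are collected in Table~\ref{tab}.
\begin{itemize}
\item We give a greedy method that works with three estimating functions and three points, and prove that it attains the optimal rate (Theorem~\ref{th1}). It uses neither $L$, nor $\mu$, nor the norm, and it does not estimate them. The proof shows that the greedy weights grow to the order $1/\sqrt\kappa$ on their own and stay there.
\item We prove that a line search combined with three estimating functions converges in $\mathcal{O}(\kappa^{2/3}\ln(1/\epsilon))$ iterations (Theorem~\ref{th2}). This includes the cutting-plane method that takes each cut at the point found by an exact line search.
\item We prove lower bounds that match all three exponents $1$, $2/3$ and $1/2$ (Theorem~\ref{th3}). In particular, memory changes the exponent of $\kappa$, and the exponent $2/3$ persists with an unlimited number of cuts.
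\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case number of iterations that gain a constant factor of accuracy.}
\label{tab}
\begin{tabular}{lll}
\hline
Choice of the next point & Estimating functions combined & Iterations\\
\hline
minimizer of the estimating function & all & $\Omega(\kappa)$\\
best point of a segment & two & $\Theta(\kappa)$\\
best point of a segment & three or more & $\mathcal{O}(\kappa^{2/3})$\\
best point of a segment & all & $\Theta(\kappa^{2/3})$\\
best point of a triangle & three or more & $\Theta(\kappa^{1/2})$\\
\hline
\end{tabular}
\end{table}

Section~\ref{s2} fixes the notation and explains why memory matters. Section~\ref{s3} describes the method, Section~\ref{s4} gives the upper bounds and Section~\ref{s5} the lower bounds. A discussion and the proofs follow.

\section{Preliminaries and intuition}\label{s2}

We work with estimating functions that lie below $f$, as in \cite{DFR}. Optimal weights then have a clear meaning: they give the largest lower bound on $f^*$.

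\begin{definition}
An \emph{estimating function} is a function $\Phi=\psi+\ell$, where $\ell$ is affine and $\ell\le h$. Its minimum is denoted by $\Phi^*$. A \emph{lifted point} is a pair $z=(x,r)$ with $r\ge\psi(x)$. We set
\[
F(z)=h(x)+r,\qquad \Phi[z]=\ell(x)+r,\qquad \hat v=(v,\psi(v)).
\]
\end{definition}

Both kinds of objects are closed under convex combinations. The pairing $\Phi[z]$ is affine in each argument, and $\Phi[\hat v]=\Phi(v)$. It is the payoff in the game interpretation of first-order methods \cite{WA}. Since $\Phi^*\le f^*\le f(x)\le F(z)$, the gap $F(z)-\Phi^*$ is a computable bound on the error of $x$.

Smoothness and strong convexity enter through two standard inequalities. If $v$ minimizes $\Phi=\psi+\ell$, then
\begin{align}
F(z)-\Phi[z]&\ge\tfrac{1}{2L}\|\nabla h(x)-\nabla\ell\|_*^2,\label{sm}\\
\Phi(x)-\Phi^*&\ge\tfrac{\mu}{2}\|x-v\|^2.\label{sc}
\end{align}
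The first holds because $h-\ell$ is nonnegative and $L$-smooth. For an iterate $x_k$ we write $g_k=\nabla h(x_k)$, and we call the estimating function
\[
q_k(x)=h(x_k)+\langle g_k,x-x_k\rangle+\psi(x)
\]
the \emph{cut} at $x_k$.

The simplest greedy method moves the current point towards the minimizer of the current estimating function, and then mixes that function with the new cut. It can jam in the same way as the Fletcher--Reeves method \cite{Powell}. When the gradient is large and turns slowly, each cut receives a weight of order $1/\kappa$, and this weight is then frozen inside the aggregate. Yet a slowly turning gradient means that the new cut is a slightly better copy of the previous one. If the previous cut is still stored separately, its whole weight can be handed over to the new one, much as in Wolfe's away steps \cite{Wolfe}. The weight then accumulates as $1/\kappa,2/\kappa,\dots$, like the velocity of a heavy ball. The same reasoning applies to points.

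\section{The Proposed Method}\label{s3}

Algorithm~\ref{alg} keeps a polytope $\mathcal Z_k$ of lifted points and a polytope $\mathcal B_k$ of estimating functions. Ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{Greedy estimating sequences}\label{alg}
\begin{algorithmic}
\STATE Choose $x_0\in\operatorname{dom}\psi$ and an estimating function $\Phi_0$, for instance $q_0$.
\STATE Set $z_0=\hat x_0$, $v_0=\arg\min\Phi_0$, $\mathcal Z_1=\{z_0\}$ and $\mathcal B_1=\{\Phi_0\}$.
\FOR{$k=1,2,\dots$}
\STATE 1. Let $z_k=(x_k,r_k)$ minimize $F$ over $\mathcal Z_k^+=\conv(\mathcal Z_k\cup\{\hat v_{k-1}\})$.
\STATE \quad Write $z_k=(1-t_k)\tilde z_k+t_k\hat v_{k-1}$ with $\tilde z_k\in\mathcal Z_k$ and $t_k\in[0,1]$.
\STATE 2. Let $\Phi_k$ maximize $\Phi^*$ over $\mathcal B_k^+=\conv(\mathcal B_k\cup\{q_k\})$, and let $v_k=\arg\min\Phi_k$.
\STATE \quad Write $\Phi_k=(1-\alpha_k)\tilde\Phi_k+\alpha_kq_k$ with $\tilde\Phi_k\in\mathcal B_k$ and $\alpha_k\in[0,1]$.
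\STATE 3. Choose polytopes with $z_k\in\mathcal Z_{k+1}\subseteq\mathcal Z_k^+$ and $\Phi_k\in\mathcal B_{k+1}\subseteq\mathcal B_k^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The method has \emph{function memory} if $\tilde\Phi_k,q_k\in\mathcal B_{k+1}$ for all $k$. It has \emph{point memory} if $\tilde z_k,\hat v_{k-1}\in\mathcal Z_{k+1}$ for all $k$. The function memory is \emph{full} if $\mathcal B_{k+1}=\mathcal B_k^+$. The \emph{memoryless} choices are $\mathcal B_{k+1}=\{\Phi_k\}$ and $\mathcal Z_{k+1}=\{z_k\}$.
\end{definition}

The memoryless choice for functions is the aggregation of \cite{Kiwiel}. The smallest choice with memory delays the aggregation by one iteration:
\begin{equation}\label{tri}
\mathcal B_{k+1}^+=\conv\{\tilde\Phi_k,q_k,q_{k+1}\},\qquad
\mathcal Z_{k+1}^+=\conv\{\tilde z_k,\hat v_{k-1},\hat v_k\}.
\end{equation}
Step 2 can then be written as
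\[
\Phi_{k+1}=\Phi_k+\alpha_{k+1}(q_{k+1}-\Phi_k)+\beta(\Phi_k-\tilde\Phi_k).
\]
This is a heavy-ball step in the space of estimating functions, with a greedy coefficient $\beta$ of either sign. The memoryless method has $\beta=0$.

With \eqref{tri}, both steps are convex problems in two variables. For $\psi=\frac\mu2\|\cdot\|_2^2$, Step 2 is quadratic and costs $\mathcal O(n)$ operations. For $h(x)=H(Ax)$, as in least squares or logistic regression, one stores the images of the vertices under $A$. An iteration then needs one product with $A$ and one with $A^T$.

We write $F_k=F(z_k)$ and $\Delta_k=F_k-\Phi_k^*$. The values $F_k$ do not increase and the values $\Phi_k^*$ do not decrease. If they ever meet, the problem is solved, so we assume that they do not. The first lemma says that the newest element is always active.

\begin{lemma}\label{l1}
For all $k\ge1$,
\begin{equation}\label{opt}
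q_k[z]\ge F_k\quad\forall z\in\mathcal Z_k^+,\qquad\qquad
\Phi(v_k)\le\Phi_k^*\quad\forall\Phi\in\mathcal B_k^+ .
\end{equation}
Moreover, $q_k(v_k)=\Phi_k^*$ for $k\ge1$, and $q_k(v_{k-1})=F_k$ for $k\ge2$.
\end{lemma}
\begin{proof} See Appendix~\ref{a1}. \end{proof}

Steps 1 and 2 mirror each other, so we number them consecutively as half-steps $m=2k-1$ and $m=2k$. Each has a gap $\Gamma_m$, a weight $w_m$, a displacement $d_m$ and a violation $p_m$:
\[
\begin{array}{c|cccc}
m&\Gamma_m&w_m&d_m&p_m\\ \hline
2k-1&F_k-\Phi_{k-1}^*&t_k&\|g_k-g_{k-1}\|_*/\sqrt L&F_{k-1}-q_{k-1}(v_{k-1})\\
2k&F_k-\Phi_k^*&\alpha_k&\sqrt\mu\,\|v_k-v_{k-1}\|&q_k(v_{k-1})-\Phi_{k-1}^*
\end{array}
\]
We put $\Gamma_0=\Delta_0$ and denote the progress by $\delta_m=\Gamma_{m-1}-\Gamma_m$. By Lemma~\ref{l1},
\begin{equation}\label{pg}
p_2\ge\Gamma_1,\qquad p_m=\Gamma_{m-1}\quad\text{for }m\ge3.
\end{equation}

\begin{lemma}\label{l2}
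The half-steps have the following properties.
\begin{enumerate}
\item[(i)] $\delta_m\ge\frac12d_m^2$ for $m\ge1$, and $\delta_m+\frac12d_m^2\le w_mp_m$ for $m\ge2$.
\item[(ii)] If $m$ is even and $\delta_m\le\frac12\Gamma_{m-1}$, then $d_m^2\ge p_m/(8\kappa)$.
\item[(iii)] Let $m\ge3$. Assume function memory if $m$ is even, and point memory if $m$ is odd. Then, for every $\beta\in[0,w_{m-2}]$,
\begin{equation}\label{key}
\delta_m\ge\tfrac12d_m^2+\beta\left(p_m-\sqrt\kappa\,d_md_{m-1}\right).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{a2}. \end{proof}

By (i), progress forces a large weight. By (iii), a large weight forces progress in the next iteration. This feedback is absent without memory.

\section{Convergence analysis}\label{s4}

The feedback is weakened only by the product $d_md_{m-1}$ in \eqref{key}. With both kinds of memory, each half-step supplies a term $d_m^2$, and these terms absorb the products as long as the weights are below $1/(2\sqrt\kappa)$. This gives our main result.

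\begin{theorem}\label{th1}
Let Algorithm~\ref{alg} have function memory and point memory, for instance as in \eqref{tri}. Then, for all $k\ge2$,
\begin{equation}\label{step}
\Delta_k\le\exp\left(-\min\left\{\frac{k-2}{64\kappa},\frac{1}{4\sqrt\kappa}\right\}\right)\Delta_{k-1}.
\end{equation}
Consequently, for all $k\ge0$,
\[
f(x_k)-f^*\le\Delta_k\le\exp\left(5-\frac{k}{4\sqrt\kappa}\right)\Delta_0 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{a3}. \end{proof}

The algorithm never refers to a norm, so the theorem holds for every admissible norm and every admissible pair $(L,\mu)$ at once. It also holds for any larger memory, so further cuts and points can be kept by any rule without losing the guarantee.

If only one side has memory, the products must be paid for out of the progress of the other side, and the weights settle at a lower level. In the next theorem we also allow Step 1 to be an \emph{exact line search}. This means that $x_k$ minimizes $f$ on $[x_{k-1},v_{k-1}]$ and $z_k=\hat x_k$.

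\begin{theorem}\label{th2}
Let Step 1 be as in Algorithm~\ref{alg} or an exact line search. Then $\Delta_k\le e^{-k/(16\kappa)}\Delta_0$. If the method has function memory, then
\[
f(x_k)-f^*\le\Delta_k\le\exp\left(1-\frac{k}{11\,\kappa^{2/3}}\right)\Delta_0 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{a4}. \end{proof}

The first bound has the order known from \cite{Teo} and is included for comparison.

\section{Worst-case study}\label{s5}

The three rates reflect real differences between the methods. Below, Kelley's method means Algorithm~\ref{alg} with full function memory and with Step 1 replaced by $x_k=v_{k-1}$.

\begin{theorem}\label{th3}
There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and each method below, there is a Euclidean instance of \eqref{prob} with $\psi=\frac12\|\cdot\|^2$ and $L=\kappa$, and an initialization $(x_0,\Phi_0)$, such that $f(x_k)-f^*\ge\Delta_0/5$
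\begin{enumerate}
\item[(a)] for all $k\le c\kappa$, if Algorithm~\ref{alg} is memoryless in both functions and points;
\item[(b)] for all $k\le c\kappa$, for Kelley's method;
\item[(c)] for all $k\le c\kappa^{2/3}$, if the function memory is full and Step 1 is memoryless or an exact line search;
\item[(d)] for all $k\le c\sqrt\kappa$, for every version of Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a5}. \end{proof}

Part (d) is the classical bound, restated for our accuracy measure. The main work is in part (c). There the gradient is large and turns slowly, so that the method discovers a new coordinate only once in about $\kappa^{1/3}$ iterations. About $\kappa^{1/3}$ coordinates have to be discovered.

\section{Conclusion and Discussion}

With greedily optimal weights, memory in the estimating sequences lowers the exponent of $\kappa$ from $1$ to $2/3$. Its mirror image for points lowers it further to $1/2$. One additional element on each side is enough, and longer histories do not improve these exponents.

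The results have three limitations. First, they count iterations in which the low-dimensional subproblems are solved exactly. It would be useful to have a version of Step 1 with a bounded number of oracle calls. Second, the lower bounds concern a constant gain in accuracy. They fix the exponents but do not contain the factor $\ln(1/\epsilon)$. Third, Theorem~\ref{th3}(c) is proved for full memory, and we have no matching instance for the line-search method with exactly three functions.

\appendices

\section{Proof of Lemma \ref{l1}}\label{a1}

The derivative of $F$ at $z_k$ in the direction $z-z_k$ is $q_k[z]-F_k$. The conjugate of $\psi$ is differentiable, so the derivative of $\lambda\mapsto((1-\lambda)\Phi_k+\lambda\Phi)^*$ at $\lambda=0$ is $\Phi(v_k)-\Phi_k^*$. The optimality conditions of Steps 1 and 2 are therefore \eqref{opt}.

Suppose that $\alpha_k=0$. Then $\Phi_k\in\mathcal B_k$, so $\Phi_k^*\le\Phi_{k-1}^*$, and $\Phi_{k-1}$ is also optimal in $\mathcal B_k^+$. Its optimality condition gives $q_k(v_{k-1})\le\Phi_{k-1}^*<F_k$, which contradicts \eqref{opt}. Hence $\alpha_k>0$. Now $\Phi_k^*=(1-\alpha_k)\tilde\Phi_k(v_k)+\alpha_kq_k(v_k)$ is an average of two numbers that are at most $\Phi_k^*$, so $q_k(v_k)=\Phi_k^*$.

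Likewise, if $k\ge2$ and $t_k=0$, then $z_{k-1}$ is also optimal in $\mathcal Z_k^+$. This gives $q_{k-1}(v_{k-1})\ge F_{k-1}>\Phi_{k-1}^*$, which contradicts \eqref{opt}. Hence $t_k>0$, and $F_k=(1-t_k)q_k[\tilde z_k]+t_kq_k(v_{k-1})$ forces $q_k(v_{k-1})=F_k$.

\section{Proof of Lemma \ref{l2}}\label{a2}

\emph{Even half-steps, $m=2k$.} By \eqref{sc} and \eqref{opt},
\begin{equation}\label{e1}
\Phi_{k-1}^*+\tfrac12d_m^2\le\Phi_{k-1}(v_k)\le\Phi_k^* .
\end{equation}
We have $\tilde\Phi_k(v_{k-1})\le\Phi_{k-1}^*$, because $\tilde\Phi_k\in\mathcal B_{k-1}^+$ for $k\ge2$ and $\tilde\Phi_1=\Phi_0$. Thus
\[
\Phi_k^*+\tfrac12d_m^2\le\Phi_k(v_{k-1})\le\Phi_{k-1}^*+\alpha_kp_m .
\]
These two lines give (i).

Let $\bar g$ be the slope of the affine part of $\Phi_{k-1}$. By \eqref{sm}, $\|g_k-\bar g\|_*^2\le2L(F_k-\Phi_{k-1}[z_k])\le2L\Gamma_{m-1}$. Since $q_k(v_k)\le\Phi_k^*$ and $\Phi_{k-1}(v_{k-1})\le\Phi_{k-1}(v_k)$,
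\[
p_m-\delta_m\le q_k(v_{k-1})-q_k(v_k)\le\langle g_k-\bar g,v_{k-1}-v_k\rangle\le\sqrt{2\kappa\Gamma_{m-1}}\,d_m .
\]
With $2\delta_m\le\Gamma_{m-1}\le p_m$, this gives (ii).

For (iii), let $\sigma=\Phi_k^*-q_{k-1}(v_k)$. Both $\tilde\Phi_{k-1}$ and $q_{k-1}$ lie in $\mathcal B_k$. Hence $\sigma\ge0$ and $\Phi_{k-1}(v_k)\le\Phi_k^*-\alpha_{k-1}\sigma$. So \eqref{e1} improves to $\delta_m\ge\frac12d_m^2+\beta\sigma$. Finally,
\begin{align*}
\sigma\ge(q_k-q_{k-1})(v_k)&=(q_k-q_{k-1})(v_{k-1})+\langle g_k-g_{k-1},v_k-v_{k-1}\rangle\\
&\ge p_m-\sqrt\kappa\,d_md_{m-1}.
\end{align*}

\emph{Odd half-steps, $m=2k-1$.} By \eqref{sm} and \eqref{opt},
\begin{equation}\label{o1}
F_{k-1}-\tfrac12d_m^2\ge q_k[z_{k-1}]\ge F_k .
\end{equation}
For $k\ge2$ we have $\tilde z_k\in\mathcal Z_{k-1}^+$, so $q_{k-1}[\tilde z_k]\ge F_{k-1}$ and
\[
F_k-\tfrac12d_m^2\ge q_{k-1}[z_k]\ge F_{k-1}-t_kp_m .
\]
These two lines give (i).

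For (iii), let $\sigma=q_k(v_{k-2})-F_k$. Both $\tilde z_{k-1}$ and $\hat v_{k-2}$ lie in $\mathcal Z_k$. Hence $\sigma\ge0$ and $q_k[z_{k-1}]\ge F_k+t_{k-1}\sigma$. So \eqref{o1} improves to $\delta_m\ge\frac12d_m^2+\beta\sigma$. Using $F_k=q_k(v_{k-1})$ and $q_{k-1}(v_{k-2})\ge F_{k-1}$, we obtain
\begin{align*}
\sigma&=q_{k-1}(v_{k-2})-q_{k-1}(v_{k-1})+\langle g_k-g_{k-1},v_{k-2}-v_{k-1}\rangle\\
&\ge p_m-\sqrt\kappa\,d_md_{m-1}.
\end{align*}

\section{Proof of Theorem \ref{th1}}\label{a3}

Let $\theta=1/(2\sqrt\kappa)$. For $m\ge3$ define
\[
\pi_m=\frac{\delta_m}{\Gamma_{m-1}},\qquad e_m=\frac{d_m^2}{\Gamma_{m-1}},\qquad \omega_m=\pi_m+\frac{e_m}{2}.
\]
By Lemma~\ref{l2}(i) and \eqref{pg}, $\omega_m\le w_m$ and $\omega_m\le2\pi_m$. We track the quantity
\[
E_m=\pi_m+\omega_{m-1},\qquad m\ge4 .
\]

Let $m\ge5$. If $\pi_m>\frac12$ or $\pi_{m-1}>\frac12$, then $E_m\ge\theta$. Otherwise, apply \eqref{key} with $\beta=\min\{\omega_{m-2},\theta\}$. Since
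\[
\beta\sqrt\kappa\,d_md_{m-1}\le\tfrac14d_m^2+\tfrac14d_{m-1}^2
\qquad\text{and}\qquad\Gamma_{m-2}\le2\Gamma_{m-1},
\]
division by $p_m=\Gamma_{m-1}$ gives $\pi_m\ge\beta+\frac14e_m-\frac12e_{m-1}$. Adding $\omega_{m-1}$ to both sides, we obtain
\[
E_m\ge\beta+\pi_{m-1}+\tfrac14e_m\ge\min\{E_{m-1},\theta\}+\tfrac14e_m .
\]
If $m$ is even, then $e_m\ge1/(8\kappa)$ by Lemma~\ref{l2}(ii).

In all cases, therefore, $E_m\ge\min\{E_{m-1},\theta\}$ for odd $m$, and $E_m\ge\min\{E_{m-1}+\frac1{32\kappa},\theta\}$ for even $m$. Starting from $E_4\ge0$, induction yields
\[
E_{2k}\ge\min\left\{\frac{k-2}{32\kappa},\theta\right\}.
\]
On the other hand, $E_{2k}\le2(\pi_{2k}+\pi_{2k-1})$, so
\[
\Delta_k=(1-\pi_{2k})(1-\pi_{2k-1})\Delta_{k-1}\le e^{-E_{2k}/2}\Delta_{k-1}.
\]
This is \eqref{step}. The minimum in \eqref{step} equals $1/(4\sqrt\kappa)$ once $k\ge2+16\sqrt\kappa$. Hence $\ln(\Delta_0/\Delta_k)\ge(k-2-16\sqrt\kappa)/(4\sqrt\kappa)\ge k/(4\sqrt\kappa)-5$.

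\section{Proof of Theorem \ref{th2}}\label{a4}

We use only Lemma~\ref{l2} for even $m$, the bound $p_m\ge\Gamma_{m-1}$ for even $m$, and \eqref{o1}. These remain true for an exact line search. Indeed, its optimality condition gives $q_k(x)\ge f(x_k)$ on $[x_{k-1},v_{k-1}]$, and nothing else about Step 1 entered their proofs.

Let $\pi_m=\delta_m/\Gamma_{m-1}$ and $\lambda_k=\pi_{2k-1}+\pi_{2k}$, so that $\Delta_k\le e^{-\lambda_k}\Delta_{k-1}$. By Lemma~\ref{l2}(i) and (ii), $\pi_{2k}\ge1/(16\kappa)$. This proves the first claim.

Now assume function memory. Set $\theta=(16\kappa^2)^{-1/3}$ and $\eta=\theta^2\kappa$. Then $\eta\theta=1/(16\kappa)$, and $\theta\le\eta\le1$ because $\kappa\ge16$. For even $m$ let $\omega_m=(\delta_m+\frac12d_m^2)/p_m$, and put $\beta_k=\min\{\omega_{2k},\theta\}$. By Lemma~\ref{l2}(i), $\beta_k\le\alpha_k$ and $\beta_k\le2\lambda_k$. We claim that, for $k\ge2$,
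\begin{equation}\label{rec}
\beta_k\ge(1-\eta)\beta_{k-1}+\eta\theta-2\eta\lambda_k .
\end{equation}

The right-hand side is at most $\theta-2\eta\lambda_k$. So \eqref{rec} is trivial if $\lambda_k>\frac12$, and otherwise it suffices to prove it with $\omega_{2k}$ on the left. Let $m=2k$ and $\lambda_k\le\frac12$. By \eqref{key} with $\beta=\beta_{k-1}$,
\[
\omega_m\ge\beta_{k-1}+\frac{d_m^2-\theta\sqrt\kappa\,d_md_{m-1}}{p_m}
\ge\beta_{k-1}+\frac{d_m^2}{2p_m}-\frac{\eta\,d_{m-1}^2}{2p_m}.
\]
The middle term is at least $1/(16\kappa)=\eta\theta$ by Lemma~\ref{l2}(ii). Also, $\frac12d_{m-1}^2\le\pi_{m-1}\Gamma_{m-2}\le2\lambda_kp_m$. This proves \eqref{rec}.

Summing \eqref{rec} over $k=2,\dots,K$ and using $\beta_k\le2\lambda_k$ and $\beta_K\le\theta$, we obtain
\[
4\sum_{k=1}^K\lambda_k\ge(K-1)\theta-\frac\theta\eta\ge K\theta-2 .
\]
Since $4\cdot16^{1/3}<11$, the second claim follows.

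\section{Proof of Theorem \ref{th3}}\label{a5}

In this appendix the norm is Euclidean, $e_i$ are the coordinate vectors and $x^{(i)}$ are the coordinates of $x$. In parts (b)--(d) the function $h$ is nonnegative, and we initialize with $x_0=0$ and $\Phi_0=\psi$. Then $v_0=x_1=0$ and $\Delta_0=h(0)$.

\subsection{Two tools}

The first tool is a form of smooth convex interpolation \cite{THG}.

\begin{lemma}\label{l3}
Let $\ell_1,\dots,\ell_N$ be affine functions with slopes $g_i$, and let $x_1,\dots,x_N,v$ be points. Assume that $\ell_i(v)\le0$ for all $i$, and that
\begin{equation}\label{int}
\ell_j(x_j)-\ell_i(x_j)>\frac{\|g_i-g_j\|^2}{2L}\quad(i\ne j),\qquad \min\{\ell_j(x_j),\rho\}>\frac{\|g_j\|^2}{2L}
\end{equation}
for some number $\rho$. Then there is a strictly convex, nonnegative, $L$-smooth function $h$ that has the tangent $\ell_j$ at each $x_j$ and satisfies $h(v)<\rho$.
\end{lemma}
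\begin{proof}
Let $P_i=\ell_i+\frac1{2L}\|g_i\|^2$ and $P=\max\{0,P_1,\dots,P_N\}$. The Moreau envelope $h(x)=\min_y\{P(y)+\frac L2\|x-y\|^2\}$ is convex and $L$-smooth, and $0\le h\le P$. In particular, $h(v)\le P(v)<\rho$. At $y_j=x_j-g_j/L$ we have
\[
P_i(y_j)=\ell_i(x_j)+\frac{\|g_i-g_j\|^2-\|g_j\|^2}{2L}.
\]
By \eqref{int}, $P_j$ is the active piece at $y_j$. So $y_j$ attains the minimum for $x_j$, and $h$ has the tangent $\ell_j$ there.

To obtain strict convexity, subtract from each $\ell_j$ the tangent of $\frac\varepsilon2\|\cdot\|^2$ at $x_j$, apply the construction with $L-\varepsilon$, and add $\frac\varepsilon2\|\cdot\|^2$ back. The inequalities \eqref{int} and $P(v)<\rho$ are strict, so they survive for small $\varepsilon>0$.
\end{proof}

The second tool identifies the result of Step 2 under full memory. By \eqref{opt}, $v_k$ is the unique minimizer of $\psi+\max\{0,\ell_1,\dots,\ell_k\}$, where $\ell_i$ is the tangent of $h$ at $x_i$. A point $v$ is this minimizer if $\ell_i(v)\le0$ for all $i\le k$ and
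\begin{equation}\label{kkt}
v=-\sum_{i\le k}\lambda_ig_i,\qquad\lambda_i\ge0,\qquad\sum_{i\le k}\lambda_i\le1,\qquad\lambda_i\ell_i(v)=0 .
\end{equation}

\subsection{Proof of part (a)}

Let $\kappa\ge100$, $K=\kappa+1$ and $h(x)=\frac\kappa2\|x\|^2$ on $\mathbb R^2$. Each $\Phi_k$ has the form $\frac12\|x\|^2-\langle v_k,x\rangle-c_k$ with $c_k\ge0$. Take $x_0=e_1$, $v_0=\sqrt\kappa\,e_2$ and $c_0=\frac12$, so that $\Phi_0$ is the cut at $-v_0/\kappa$. The quantities
\[
F_k=\tfrac\kappa2\|x_k\|^2+r_k,\qquad-\Phi_k^*=\tfrac12\|v_k\|^2+c_k
\]
start at $K/2$ and do not increase. Hence $\Delta_0=K$, $\kappa\|x_k\|^2\le K$ and $\|v_k\|^2\le K$.

We have $p_1=K/2>0$, so $t_1>0$ and $p_2=\Gamma_1$ as in Lemma~\ref{l1}. Thus $0<p_m\le K$ for all $m$. Both steps optimize a quadratic of one variable, which gives $\delta_m\le w_mK$ and
\begin{equation}\label{wb}
t_k\le\frac{K}{\kappa\|v_{k-1}-x_{k-1}\|^2},\qquad\alpha_k\le\frac{K}{\|\kappa x_k+v_{k-1}\|^2}.
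\end{equation}
Moreover, $r_k\le r_{k-1}+t_kK/2$ and $c_k\le c_{k-1}+\alpha_kK/2$. Therefore
\[
\kappa\|x_k\|^2\ge\kappa\|x_{k-1}\|^2-3Kt_k,\qquad\|v_k\|^2\ge\|v_{k-1}\|^2-3K\alpha_k .
\]
Both of these quantities start at $\kappa$. While they are at least $\kappa/2$, the denominators in \eqref{wb} are at least $(\kappa/\sqrt2-\sqrt K)^2\ge0.36\kappa^2$. So each quantity loses at most $9$ per iteration. For $k\le\kappa/18$ we conclude that $\|x_k\|^2\ge\frac12$, and so $f(x_k)-f^*\ge K/4$.

\subsection{Proof of part (b)}

Let $G=\kappa/5$, $N=\lfloor\kappa/10\rfloor$ and $v_k=x_{k+1}=e_1+\dots+e_k$. Define
\[
\ell_1(x)=G\big(1-x^{(1)}\big),\qquad\ell_k(x)=G\big(\tfrac12+\tfrac12x^{(k-1)}-x^{(k)}\big),\quad2\le k\le N .
\]
Then $\ell_k(x_j)$ equals $G/2$ for $j<k$, $G$ for $j=k$ and $0$ for $j>k$. Also, $\|g_i-g_j\|^2\le4G^2$ and $\|g_j\|^2\le\frac54G^2$. So Lemma~\ref{l3} applies with $L=\kappa$, $v=v_N$ and $\rho=G/4$.

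Condition \eqref{kkt} holds at $v_k$ with $\lambda_i=(2-2^{i-k})/G$. Hence Kelley's method generates exactly these points. For $k\le N$ we have $f(x_k)\ge G=\Delta_0$, while $f^*\le f(v_N)\le G/4+N/2\le G/2$.

\subsection{Proof of part (c)}

We prescribe a run of the method and then interpolate it. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

\emph{1) A curve and its normals.} For $s\in[0,1]$ let
\[
b(s)=\tfrac1{10}\max\{0,\min\{s,\tfrac12-s\}\},\qquad
\chi(s)=\begin{cases}1+b(s),&s\le\frac12,\\2(1-s),&s\ge\frac12.\end{cases}
\]
For $u\in[0,1]$ put $\zeta(u)=ue_1$ and $\nu(u)=e_1$. For $u=j+s$ with an integer $j\ge1$ put
\[
\zeta(u)=e_1+\dots+e_j+b(s)e_j+se_{j+1},\qquad\nu(u)=\chi(s)e_j+se_{j+1}.
\]
Both curves are continuous and piecewise linear, with $\|\dot\zeta\|\le1.01$ and $\|\dot\nu\|\le\sqrt5$. Note that $\nu(j)=e_j$ and $\chi/10<1/8$. We need four properties, in which derivatives are taken almost everywhere.

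(P1) \emph{We have $\langle\nu(u),\dot\zeta(u)\rangle\in[\frac1{10},1]$, and hence $\langle\nu(u),\dot\zeta(u')\rangle\ge\frac1{20}$ for $|u-u'|\le\frac1{50}$.} Indeed, the first product equals $1$ on $[0,1]$ and $\chi(s)b'(s)+s$ afterwards, and $b'(s)<0$ only for $s>\frac14$.

(P2) \emph{We have $\langle\nu(u),\dot\zeta(u')\rangle\ge0$ for $u'\le u$.} This is clear for $u\le1$. Let $u=j+s$. If $u'=j+s'$, the product is $\chi(s)b'(s')+s$, and $b'(s')<0$ implies $s>\frac14$. If $u'<j$, it is $\chi(s)$ or $0$.

(P3) \emph{We have $\langle\nu(u),\zeta(u')-\zeta(u)\rangle\ge0$ for $u'\ge u$.} This is clear for $u\le1$. For $u=j+s$ and $u'=j+s'$ with $s'\le1$, the product is
\[
\chi(s)(b(s')-b(s))+s(s'-s).
\]
If $s\ge\frac18$, it is nonnegative because $b$ is $\frac1{10}$-Lipschitz. If $s<\frac18$, then either $b(s')\ge b(s)$, or $s'>\frac38$ and the product is at least $s(\frac14-\frac18)$. For $u'>j+1$, the coordinates $j$ and $j+1$ of $\zeta(u')$ are at least those of $\zeta(j+1)$, so the product is at least its value at $s'=1$.

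(P4) \emph{The point $\zeta(u)$ is a combination, with coefficients in $[0,1]$, of $\nu(u)$ and of the vectors $\nu(i)$ for integers $1\le i\le u$ with $\zeta^{(i)}(u)=1$.} Indeed, $\zeta(u)=u\nu(u)$ for $u\le1$, and otherwise
\[
\zeta(j+s)=\nu(1)+\dots+\nu(j-1)+\max\{0,2s-1\}\,\nu(j)+\nu(j+s).
\]

\emph{2) The minimizers.} Let $M$ be a large integer and $N=M^2$. Define $0=u_1<\dots<u_N$ by
\[
\int_0^{u_k}\langle\nu,\dot\zeta\rangle\,du=\frac{k-1}{2M}.
\]
The integral up to an integer $j\ge1$ equals $(j+1)/2$. So $u_N<M$, and every positive integer up to $u_N$ is a grid point. By (P1), the spacing of the grid lies in $[\frac1{2M},\frac5M]$. With one more coordinate vector $e_0$, put
\[
v_k=\sqrt M\,e_0+\zeta(u_k),\qquad\nu_k=\nu(u_k),\qquad A_{ki}=\langle\nu_k,v_k-v_i\rangle .
\]
Then $\|v_k\|^2\le3M$. Properties (P1)--(P3) give
\begin{equation}\label{A}
\begin{aligned}
A_{ki}&\ge c\min\{k-i,M\}/M&&\text{for }i<k,\\
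A_{ki}&\le0&&\text{for }i\ge k,\\
A_{ki}&\le-c\,(i-k)/M&&\text{for }k\le i\le k+cM .
\end{aligned}
\end{equation}
The coordinates of $\zeta$ are bounded, and $\nu$ is bounded and Lipschitz in the $\ell_1$ norm. Hence
\begin{equation}\label{A2}
A_{k,k-1}=\frac1{2M}+\mathcal O(M^{-2}),\qquad|A_{ki}|\le C,\qquad|A_{k+1,i}-A_{ki}|\le\frac CM .
\end{equation}

\emph{3) The iterates and the cuts.} Let $D=C_0M$. The constants $C_0\ge72$ and $\eta\in(0,1)$ are fixed below, and the constants $c,C$ in this step do not depend on them. Let $\tau_1=1$ and $\tau_i=1/N$ for $i\ge2$. With all sums starting at $i=1$, define
\[
S_k=1+\sum_{i<k}\tau_i\in[1,3],\qquad(x_k,r_k)=\frac1{S_k}\sum_{i<k}\tau_i\hat v_i,\qquad h_k=D\Big(\eta+\frac{1-\eta}{S_k}\Big)\in\Big[\frac D3,D\Big].
\]
For $k\ge2$, the pair $(x_k,r_k)$ lies strictly between $(x_{k-1},r_{k-1})$ and $\hat v_{k-1}$. For such $k$ set
\[
\gamma_k=\begin{cases}h_k+r_k-\psi(v_{k-1})&\text{for the memoryless Step 1,}\\
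h_k+\langle x_k,x_k-v_{k-1}\rangle&\text{for the exact line search.}\end{cases}
\]
In both cases $|\gamma_k-h_k|\le6M$, so $\gamma_k\in[D/4,2D]$. Also $|\gamma_{k+1}-\gamma_k|\le CD/M$, because $\tau_k=1/N$ and $\|v_k-v_{k-1}\|\le C/M$.

Put $G_1=0$, $G_k=\gamma_k/A_{k,k-1}$ for $k\ge2$, and $a_{ki}=G_kA_{ki}$. Define
\[
B_k=S_kh_k-\sum_{i<k}\tau_ia_{ki},\qquad
\ell_k(x)=B_k+\frac{a_{k1}-B_k}{\sqrt M}\,x^{(0)}-G_k\langle\nu_k,x\rangle .
\]
Direct substitution gives
\begin{equation}\label{val}
\ell_k(v_i)=a_{ki},\qquad S_j\ell_k(x_j)=B_k+\sum_{i<j}\tau_ia_{ki},\qquad\ell_k(x_k)=h_k .
\end{equation}

By \eqref{A2}, $G_k=2M\gamma_k+\mathcal O(D)$ for $k\ge2$. Hence $cDM\le G_k\le CDM$ and $|G_{k+1}-G_k|\le CD$. It follows that $a_{ki}$ and $B_k$ are bounded by $CDM$ in absolute value, and that they change by at most $CD$ when $k\ge2$ increases by one. The slopes $g_k$ of $\ell_k$ therefore satisfy
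\begin{equation}\label{slope}
\|g_k\|\le CDM\quad(k\ge1),\qquad\|g_k-g_j\|\le CD\min\{|k-j|,M\}\quad(j,k\ge2).
\end{equation}

\emph{4) Interpolation.} By \eqref{A}, $a_{ki}\ge cD\min\{k-i,M\}$ for $i<k$. Fix the absolute constant $\eta$ so small that $a_{ki}\ge2\eta D$ for all $i<k$. Since $S_jh_j=D+\eta D\sum_{i<j}\tau_i$, we obtain from \eqref{val} that
\[
S_j\big(h_j-\ell_k(x_j)\big)=\begin{cases}\sum_{i=k}^{j-1}\tau_i(\eta D-a_{ki}),&k<j,\\[2pt]
\sum_{i=j}^{k-1}\tau_i(a_{ki}-\eta D),&k>j.\end{cases}
\]
Every term of these sums is at least $\tau_i\eta D$. So $h_j-\ell_k(x_j)\ge cD$ if exactly one of $j,k$ equals $1$. For distinct $j,k\ge2$, summing the bounds \eqref{A} gives
\[
h_j-\ell_k(x_j)\ge\frac{cD}{N}\min\{|k-j|,M\}^2 .
\]
Comparison with \eqref{slope} shows that \eqref{int} holds with $\rho=D/20$ whenever $L\ge C_1DN=C_1C_0M^3$, for a large absolute constant $C_1$. Moreover, $\ell_k(v_N)=a_{kN}\le0$ for all $k$. Let $h$ be the function given by Lemma~\ref{l3}.

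\emph{5) The method follows the prescribed run.} We argue by induction on $k$, starting from $x_1=0$. For $k\ge2$, the identity $\ell_k(v_{k-1})=\gamma_k$ says that the objective of Step 1 has zero derivative along its segment at the prescribed point. By strict convexity, Step 1 returns $x_k$.

For Step 2 we verify \eqref{kkt} at $v_k$. By \eqref{A}, $\ell_i(v_k)\le0$ for $i\le k$, and $\ell_1(v_k)=0$. By (P4), $\zeta(u_k)=\sum_{2\le i\le k}\lambda_iG_i\nu_i$ with $0\le\lambda_i\le1/G_i$. At most $M$ of these $\lambda_i$ are nonzero, and each of them has $\ell_i(v_k)=0$. Thus $\sum_{i\ge2}\lambda_i\le C/D$. Since $g_1=-De_0/\sqrt M$, the remaining coordinate of \eqref{kkt} reads
\[
\lambda_1D=M+\sum_{i\ge2}\lambda_i(a_{i1}-B_i).
\]
We have $a_{i1}\ge0$ and $B_i\le3D$, so $-3D\le a_{i1}-B_i\le CDM$. The right-hand side therefore lies in $[M-C,\,CM]$. Fix $C_0$ large enough. Then, for large $M$, we have $0\le\lambda_1\le\frac12$ and $\sum_i\lambda_i\le1$. So Step 2 returns $v_k$.

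\emph{6) Conclusion.} For $k\le N$ we have $f(x_k)\ge D/3$, while $f^*\le f(v_N)\le D/20+3M/2\le D/10$ and $\Delta_0=D$. Taking $L=\kappa$ and $M=\lfloor(\kappa/(C_0C_1))^{1/3}\rfloor$ gives $N\ge c\kappa^{2/3}$.

\subsection{Proof of part (d)}

We use a smoothed maximum in the manner of \cite{GN}. Let $N=\lfloor\sqrt\kappa/4\rfloor$, $G=\sqrt{\kappa/2}$ and $P_i(x)=2N-i-Gx^{(i)}$. Let $h$ be the Moreau envelope of $\max\{0,P_1,\dots,P_N\}$ with $L=\kappa$.

The minimizer $y$ in the envelope satisfies $0\le y^{(i)}-x^{(i)}\le G/\kappa$ for all $i$. Suppose that $x$ is supported on the first $k-1$ coordinates. Then $P_k(y)\ge2N-k-\frac12>P_i(y)$ for $i>k$, so $\nabla h(x)$ is supported on the first $k$ coordinates. Since $v_k$ lies in the span of $g_1,\dots,g_k$, induction shows that $x_k$ is supported on the first $k-1$ coordinates.

For $1\le k\le N$ it follows that $f(x_k)\ge P_k(x_k)-G^2/(2\kappa)\ge N-\frac14$. The point with all $N$ coordinates equal to $2N/G$ gives $f^*\le4N^3/\kappa\le N/4$. Finally, $\Delta_0\le2N$, so $f(x_k)-f^*\ge\Delta_0/4$.

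\end{document}
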